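# Worst-case convergence of the primal–dual hybrid gradient algorithm for the MaxCut semidefinite program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal–dual hybrid gradient (PDHG) method converges linearly on a semidefinite program (SDP) when its limit is strictly complementary, and it does so on MaxCut benchmarks. We determine how slow it can be on the MaxCut SDP, for fixed stepsizes with $\tau\sigma\le1$ and with the error measured by the distance to the solution set. For weighted graphs on $n\ge4$ vertices, the worst-case order after $k$ iterations is exactly $k^{-1/(p-2)}$ with $p=2^{\lfloor n/2\rfloor}$. The upper bound rests on a sharp Hölder error bound for the elliptope. We then construct unweighted graphs of bounded degree on which PDHG, started at the origin with $\sigma\ge2^{-n}$ and $\tau/\sigma\le n/2$, converges sublinearly and needs $2^{2^{\Omega(n)}}$ iterations to reach a fixed relative error. Finally, we construct unweighted graphs with a strictly complementary, nondegenerate solution at which the local linear rate is at least $1-2^{-2^{\Omega(n)}}$ whenever $\tau\sigma<1$.

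## 1 Introduction

The MaxCut relaxation of Goemans and Williamson [9] is a standard test problem for first-order SDP solvers. It is the primal–dual pair

$$
\begin{array}{ll}\text{minimize}&\langle C,X\rangle\\ \text{subject to}&\operatorname{diag}X=\mathbf 1,\ \ X\succeq0\end{array}
\qquad\quad
\begin{array}{ll}\text{maximize}&\mathbf 1^{\mathsf T}y\\ \text{subject to}&S=C-\operatorname{Diag}y\succeq0,\end{array}
\tag{1.1}
$$

where $C=-L/4$ and $L$ is the Laplacian of a weighted graph on $n$ vertices. For this pair, PDHG [5] reads

$$
\begin{aligned}
X_{k+1}&=\Pi_{\mathbb S^n_+}\big(X_k-\tau(C-\operatorname{Diag}y_k)\big),\\
y_{k+1}&=y_k+\sigma\big(\mathbf 1-\operatorname{diag}(2X_{k+1}-X_k)\big).
\end{aligned}
\tag{1.2}
$$

Throughout, $\tau$ and $\sigma$ are positive constants with $\tau\sigma\le1$. When $\tau\sigma=1$, the iteration is a form of the alternating direction method of multipliers (ADMM) [20].

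Jiang [14] proved that PDHG for SDP converges linearly when its limit is strictly complementary, and bounded the asymptotic rate by an eigenvalue modulus $\rho_\star$ of the linearized iteration. The same paper gives a $3\times3$ SDP on which PDHG, from specially chosen points, converges at the order $k^{-1/2}$. In its MaxCut experiments, which start at the origin with $\tau=\sigma=1$, linear convergence sets in quickly.

One might hope for a stronger theorem for MaxCut. Both problems in (1.1) are strictly feasible, the constraints are orthonormal, every feasible point is primal nondegenerate, and the dual solution is unique. For unweighted graphs the data are also small. This paper determines how much that structure helps.

**Contributions.** We prove three results.

- *The exact worst-case order.* Let $p_n=2^{\lfloor n/2\rfloor}$. Every PDHG sequence for (1.1) converges linearly if $n\le3$, and at the order $O(k^{-1/(p_n-2)})$ if $n\ge4$, with constants that depend on the instance, the stepsizes, and the starting point (Theorem 4.3). For each $n\ge4$, a graph with nonnegative integer weights attains this order for all stepsizes, on an open set of starting points (Theorem 5.3).

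- *Slow convergence from the origin.* For large $n$, there is a connected unweighted graph of maximum degree at most 13, with a unique solution $X_\star$, on which PDHG started at the origin satisfies $\|X_k-X_\star\|_{\mathsf F}\ge\frac{n}{250}k^{-1/(p-2)}$ for all $k\ge1$, where $p=2^{\Omega(n)}$. This holds when $\sigma\ge2^{-n}$ and $\tau/\sigma\le n/2$, and so includes $\tau=\sigma=1$ (Theorem 6.1).

- *A slow linear regime.* For large multiples $n$ of 96, there is an unweighted graph with a strictly complementary, primal–dual nondegenerate solution at which $1-\rho_\star\le2^{-2^{n/100}}$ for all stepsizes with $\tau\sigma<1$ (Theorem 7.1).

The lower bounds concern the distance to the solution, not the objective value.

**Outline.** Section 2 discusses earlier work, and Section 3 collects two estimates for PDHG. Section 4 proves the upper bound and Section 5 shows that it is attained. Section 6 treats unweighted graphs and the start at the origin. Section 7 treats the linear regime, and Section 8 lists open questions.

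## 2 Related work

**Linear convergence.** ADMM for SDP converges linearly under metric subregularity [10] and under strict complementarity at the limit [15]. The corresponding theory for PDHG is in [14], and [8] covers other cones. For totally unimodular linear programs, restarted PDHG has a linear rate controlled by a polynomial in the dimensions and the size of the coefficients [12]. Theorem 7.1 rules out such a bound on $\rho_\star$ for MaxCut.

**Slow convergence.** The closest example to ours is [14, Theorem 6.2], which is analyzed by expanding the iteration around a curve. We use only feasible points of small objective gap, which lets us treat high orders and distant starting points. Kang and Yang study slow regions of first-order methods for conic programs [16, 17]. Exact sublinear orders for alternating projections in $\mathbb S^3$ appear in [19].

**Error bounds and the elliptope.** Sturm [22] showed that each step of facial reduction [4] costs at most a square root in the error bound. Faces of the elliptope are studied in [18], and the failure of strict complementarity for MaxCut in [7]. Hu [13] obtained sharp singularity-degree bounds, with examples of degree $\lfloor n/2\rfloor$, for the closely related SDP–RLT relaxations of equality-constrained binary programs in $n$ variables. A count of about $n/2$ steps is therefore known in that setting. We prove the version we need, which also involves the solution rank. A step count alone does not determine the error exponent or the behavior of an algorithm.

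**Ideas used in the constructions.** Repeated squaring in SDP goes back to Khachiyan; see [21, 22]. Our chain of unit vectors follows the principle of the higher-order infinitesimal mechanisms of Tarnai [24]. Building a dual certificate for an unweighted graph from edge-disjoint cliques is also a known device; see, for example, [2].

## 3 Preliminaries

### 3.1 Notation

We write $\mathbb S^n$ for the symmetric matrices with the trace inner product, $\operatorname{diag}X$ for the vector of diagonal entries, and $\operatorname{Diag}y$ for a diagonal matrix. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\operatorname{dist}$ refers to the Frobenius norm. The elliptope $\mathcal E_n=\{X\succeq0\mid\operatorname{diag}X=\mathbf 1\}$ consists of the Gram matrices of $n$ unit vectors. Unweighted graphs are simple.

### 3.2 Problem setting

We allow any $C\in\mathbb S^n$ in (1.1). Both problems are strictly feasible, so both are solvable with equal values. Complementarity gives $y_\star=\operatorname{diag}(CX_\star)$ for every primal solution $X_\star$, so the dual solution $(y_\star,S_\star)$ is unique. For $X\succeq0$, define

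$$
g(X)=\langle S_\star,X\rangle,\qquad \operatorname{res}(X)=g(X)+\|\operatorname{diag}X-\mathbf 1\|^2 .
$$

On $\mathcal E_n$, the function $g$ is the objective gap. The primal solution set is $\mathcal X_\star=\{X\in\mathcal E_n\mid g(X)=0\}$, and the KKT set is $\mathcal Z_\star=\mathcal X_\star\times\{y_\star\}$.

A solution is *strictly complementary* if $\operatorname{rank}X_\star+\operatorname{rank}S_\star=n$. In the sense of [1], it is *primal nondegenerate* if $(\operatorname{Diag}v)X_\star=0$ implies $v=0$, which always holds. It is *dual nondegenerate* if no nonzero $U\in\mathbb S^n$ has $S_\star U=0$ and $\operatorname{diag}U=0$.

### 3.3 Two estimates for PDHG

Write $z_k=(X_k,y_k)$. The PDHG map is firmly nonexpansive in the seminorm

$$
\|(U,v)\|_P^2=\|U\|_{\mathsf F}^2+2\tau v^{\mathsf T}\operatorname{diag}U+\tfrac\tau\sigma\|v\|^2
=\|U+\tau\operatorname{Diag}v\|_{\mathsf F}^2+\big(\tfrac\tau\sigma-\tau^2\big)\|v\|^2,
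$$

which is a rescaling of the one in [11, 14]. If $U_{\rm off}$ is the off-diagonal part of $U$, then

$$
\|U_{\rm off}\|_{\mathsf F}\le\|(U,v)\|_P\le\|U\|_{\mathsf F}+\sqrt{\tau/\sigma}\,\|v\|.
\tag{3.1}
$$

For $k\ge1$, set
$$\Delta_k=\|z_k-z_{k-1}\|_P^2+2\tau g(X_k).$$
The first estimate is a special case of the basic inequality in [6].

**Lemma 3.1.** *Let $X\in\mathcal E_n$ and $\zeta=(X,y_\star)$. For all $k\ge1$,*

$$
\|z_k-\zeta\|_P^2+\Delta_k\le\|z_{k-1}-\zeta\|_P^2+2\tau g(X).
\tag{3.2}
$$

*Proof.* Put $E_k=X_k-X_{k-1}+\tau\operatorname{Diag}(y_k-y_{k-1})$ and $\widehat S_k=C-\operatorname{Diag}y_k+E_k/\tau$. The projection step gives $\widehat S_k\succeq0$ and $\widehat S_kX_k=0$. The dual step then gives, for all $(U,v)$,

$$
\tau^{-1}\langle z_{k-1}-z_k,(U,v)\rangle_P=\langle C-\operatorname{Diag}y_k-\widehat S_k,U\rangle+v^{\mathsf T}(\operatorname{diag}X_k-\mathbf 1).
\tag{3.3}
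$$

For $(U,v)=z_k-\zeta$, the right side equals $g(X_k)-g(X)+\langle\widehat S_k,X\rangle\ge g(X_k)-g(X)$. Expanding $\|(z_{k-1}-z_k)+(z_k-\zeta)\|_P^2$ gives (3.2). ∎

**Lemma 3.2.** *If $\Delta_k\le\tau\sigma/4$, then*

$$
\operatorname{res}(X_k)\le\Big(\frac12+\frac1\sigma\Big)\frac{\Delta_k}\tau,\qquad
\|y_k-y_\star\|\le\Big(2\sqrt{n\|S_\star\|}+\frac{4n}{\sqrt\tau}\Big)\sqrt{\frac{\Delta_k}\tau}.
$$

*Proof.* Taking $U=0$ in (3.3) and using the Cauchy–Schwarz inequality gives $\|\operatorname{diag}X_k-\mathbf 1\|^2\le\Delta_k/(\tau\sigma)$. This proves the first bound. It also shows that the diagonal entries of $X_k$ lie in $[1/2,3/2]$, so $\|X_k\|\le2n$. The diagonal of the equation $\widehat S_kX_k=0$ is

$$
(y_k-y_\star)_i(X_k)_{ii}=(S_\star X_k+\tau^{-1}E_kX_k)_{ii}.
$$

Now use $\|S_\star X_k\|_{\mathsf F}^2\le\|S_\star\|\,\|X_k\|\,g(X_k)$ and $\|E_k\|_{\mathsf F}^2\le\Delta_k$. ∎

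## 4 An error bound and the worst-case upper bound

We say that (1.1) has an *error bound of order $p$* if, for some constant $K$,

$$
\operatorname{dist}(X,\mathcal X_\star)^p\le K\operatorname{res}(X)\qquad\text{for all }X\succeq0\text{ with }\operatorname{res}(X)\le1.
$$

These matrices form a bounded set, so an error bound of one order implies error bounds of all larger orders.

### 4.1 The length of facial reduction

Diagonal constraints limit the number of facial reduction steps.

**Lemma 4.1.** *Let $V_0\supset V_1\supset\dots\supset V_s$ be subspaces of $\mathbb R^n$, with $V_s$ contained in no coordinate hyperplane. Suppose that for each $j\ge1$ some diagonal bilinear form vanishes on $V_{j-1}\times V_j$ but not on $V_{j-1}\times V_{j-1}$. Then $2s+\dim V_s\le n$.*

*Proof.* For a set $T$ of coordinates, let $V|_T$ be the projection of $V$ onto $\mathbb R^T$. Define

$$
\phi(V)=\min_{\mathcal T}\sum_{T\in\mathcal T}\big(2\dim V|_T-1\big),
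$$

where $\mathcal T$ ranges over the partitions of $\{1,\dots,n\}$. The partition into singletons gives $\phi(V_0)\le n$. Since $\dim V_s|_T\ge1$, each term for $V_s$ is at least $\dim V_s|_T$, so $\phi(V_s)\ge\dim V_s$. It remains to prove $\phi(V')\le\phi(V)-2$ for $V=V_{j-1}$ and $V'=V_j$.

Let $\sum_id_iu_iv_i$ be the given form, and take an optimal partition for $V$. Let $T_1,\dots,T_q$ be the parts whose contribution to the form does not vanish on $V\times V$. Then $q\ge1$. Put

$$
T=T_1\cup\dots\cup T_q,\qquad E=V|_{T_1}\oplus\dots\oplus V|_{T_q}.
$$

The form $\sum_{i\in T}d_iu_iv_i$ agrees with the given form on $V\times V$. On $E$ it is block diagonal with $q$ nonzero blocks, so its rank is at least $q$. The subspaces $V|_T$ and $V'|_T$ of $E$ are orthogonal for this form, and Sylvester's rank inequality gives

$$
\dim V|_T+\dim V'|_T\le2\dim E-q=\sum_{i=1}^q\big(2\dim V|_{T_i}-1\big).
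$$

The form does not vanish on $V|_T\times V|_T$, so $V'|_T$ is a proper subspace of $V|_T$. The left side is therefore at least $(2\dim V'|_T-1)+2$. Merging $T_1,\dots,T_q$ into the single part $T$ gives $\phi(V')\le\phi(V)-2$. ∎

### 4.2 The error bound

**Theorem 4.2 (Error bound for the elliptope).** *For $n\ge2$ and every $C\in\mathbb S^n$, problem (1.1) has an error bound of order $p_n=2^{\lfloor n/2\rfloor}$.*

*Proof.* We follow Sturm's argument [22], count the steps with Lemma 4.1, and treat rank one separately. Let $X_\star$ be a solution of maximal rank, and let $W$ be its range. Start from $V_0=\operatorname{Null}(S_\star)\supseteq W$.

Suppose $W\subsetneq V_{j-1}\subseteq V_0$. No feasible matrix has range $V_{j-1}$. By separation in the space of symmetric matrices with range in $V_{j-1}$, there is a diagonal matrix $D_j$ with trace zero whose form on $V_{j-1}$ is positive semidefinite and nonzero. Let $V_j\subsetneq V_{j-1}$ be the null space of this form. It contains $W$, because $\langle D_j,X_\star\rangle=0$. The process ends with $V_s=W$, and Lemma 4.1 gives

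$$
2s+\dim W\le n.
\tag{4.1}
$$

Let $X\succeq0$ and $\epsilon=\operatorname{res}(X)\le1$. Let $\Pi_j$ be the orthogonal projector onto $V_j$, and put $t_j=\langle I-\Pi_j,X\rangle$. Then $t_0=O(\epsilon)$, and positive semidefiniteness gives $\|X-\Pi_jX\Pi_j\|_{\mathsf F}=O(t_j^{1/2})$. Since $\langle D_j,X\rangle=O(\epsilon^{1/2})$,

$$
t_j-t_{j-1}=O\big(\langle D_j,\Pi_{j-1}X\Pi_{j-1}\rangle\big)=O\big(\epsilon^{1/2}+t_{j-1}^{1/2}\big).
$$

By induction, $t_s=O(\epsilon^{2^{-s}})$.

*Case 1: $\dim W\ge2$.* Put $\delta=\epsilon^{2^{-s-1}}$. The matrix $\Pi_sX\Pi_s$ is within $O(\delta)$ of $X$. A symmetric correction of size $O(\delta)$ with range in $W$ makes its diagonal equal to $\mathbf 1$. A convex combination with $X_\star$, with weight $O(\delta)$ on $X_\star$, then restores positive semidefiniteness and yields a solution. Hence there is an error bound of order $2^{s+1}$, and $s+1\le\lfloor n/2\rfloor$ by (4.1).

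*Case 2: $\dim W=1$.* Then $X_\star=ww^{\mathsf T}$ with $w\in\{\pm1\}^n$. The vector $w_ie_i-w_je_j$ is orthogonal to $W$, so
$$0\le X_{ii}+X_{jj}-2w_iw_jX_{ij}\le2t_s.$$
Hence $\|X-X_\star\|_{\mathsf F}=O(t_s+\epsilon^{1/2})$. This is an error bound of order $\max\{2,2^s\}$, which is at most $p_n$ by (4.1). ∎

### 4.3 The convergence rate

**Theorem 4.3 (Upper bound).** *Suppose (1.1) has an error bound of order $p\ge2$. Then every PDHG sequence converges to a point $z_\infty\in\mathcal Z_\star$. The convergence is R-linear if $p=2$, and*

$$
\|X_k-X_\infty\|_{\mathsf F}+\|y_k-y_\star\|=O\big(k^{-1/(p-2)}\big)\qquad\text{if }p>2.
$$

*In particular, this holds with $p=p_n$ for every $C\in\mathbb S^n$, $n\ge2$.*

*Proof.* Let $d_k$ be the $P$-distance from $z_k$ to $\mathcal Z_\star$. By (3.2), $d_k^2+\Delta_k\le d_{k-1}^2$, so $\Delta_k\to0$. Lemma 3.2, the error bound, and (3.1) give $d_k^p=O(\Delta_k)$. Thus, for some $\kappa>0$ and all large $k$,

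$$
d_k^2+\kappa d_k^p\le d_{k-1}^2.
$$

If $p=2$, then $d_k$ decays geometrically. If $p>2$ and $d_k>0$, then

$$
d_k^{2-p}-d_{k-1}^{2-p}\ge d_k^{2-p}\big(1-(1+\kappa d_k^{p-2})^{1-p/2}\big).
$$

The right side is bounded below by a positive constant because $d_k$ is bounded. Hence $d_k=O(k^{-1/(p-2)})$.

Applying (3.2) at a KKT point nearest to $z_k$ gives $\|z_j-z_k\|_P\le2d_k$ for $j\ge k$. By (3.1), the off-diagonal entries of $X_k$ converge at the stated rate. By Lemma 3.2, both $\operatorname{diag}X_k-\mathbf 1$ and $y_k-y_\star$ are $O(\Delta_k^{1/2})=O(d_{k-1})$. ∎

The gap term in $\Delta_k$ is needed for sharpness. The general rate for Hölder regular fixed-point iterations [3], applied with the residual exponent $1/(p-1)$, gives only $k^{-1/(2(p-2))}$.

## 5 A matching sublinear example

### 5.1 A criterion for slow convergence

Inequality (3.2) keeps the iterates near a feasible point of small gap for a long time. If that time suffices to bring them close to another such point, the argument can be repeated.

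Let $\ell$ be an affine function on $\mathbb S^n$ whose gradient has zero diagonal and unit Frobenius norm. By (3.1), $\ell$ is 1-Lipschitz in $\|\cdot\|_P$. Fix $p>2$ and $\gamma,\bar\alpha>0$. Call a point $z$ *trapped at level* $\alpha\in(0,\bar\alpha]$ if some $X\in\mathcal E_n$ satisfies

$$
\ell(X)=\alpha,\qquad g(X)\le\gamma\alpha^p,\qquad\|z-(X,y_\star)\|_P<\alpha/4.
$$

**Lemma 5.1.** *Suppose $64\tau\gamma\bar\alpha^{p-2}\le1$, and suppose a PDHG sequence has the following property.*

> (T) *If $k\ge1$, $\alpha\in(0,\bar\alpha]$, $\ell(X_k)\ge\alpha/50$, and $\Delta_k\le400\tau\gamma\alpha^p$, then $z_k$ is trapped at some level.*

*If $z_{k_0}$ is trapped at level $\alpha_0$, then $\ell(X_k)\ge\frac{\alpha_0}5k^{-1/(p-2)}$ for all $k\ge\max\{k_0,1\}$.*

*Proof.* Let $z_k$ be trapped at level $\alpha$, with $\zeta=(X,y_\star)$ as in the definition. Put $N=\lfloor\alpha^{2-p}/(16\tau\gamma)\rfloor$, so that $N\ge\alpha^{2-p}/(32\tau\gamma)$. Summing (3.2) gives, for $k\le j\le k+N$,

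$$
\|z_j-\zeta\|_P^2+\sum_{i=k+1}^j\Delta_i\le\frac{\alpha^2}{16}+2N\tau\gamma\alpha^p\le\frac{\alpha^2}4 .
$$

Thus $\ell(X_j)\ge\alpha/2$ on this interval. Some $k'\in(k+N/2,k+N]$ has $\Delta_{k'}\le\alpha^2/(2N)\le16\tau\gamma\alpha^p$. By (T), $z_{k'}$ is trapped at a level $\alpha'$, and

$$
\alpha'\ge\tfrac45\ell(X_{k'})\ge\tfrac25\alpha,\qquad k'\ge N/2\ge(\bar\alpha/\alpha)^{p-2}.
$$

Repeating this step gives indices $k_0<k_1<\cdots$ and levels $\alpha_i$, with $\ell(X_k)\ge\alpha_i/2$ for $k_i\le k\le k_{i+1}$. This proves the claim for $i=0$. For $i\ge1$, the last display gives $\alpha_i/2\ge\alpha_{i-1}/5\ge\frac{\bar\alpha}5k_i^{-1/(p-2)}$, which again proves it. ∎

### 5.2 A squaring chain

A *chain of length $s$* consists of unit vectors $c_0,c_1,a_1,b_1,\dots,a_s,b_s$. We call $c_0,c_1$ the *hubs* and write $c_j=c_{j\bmod2}$. For $\beta\in\{1,4\}$ and $1\le j\le s$, define

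$$
m_j=\frac{a_j+b_j}2,\qquad h_j=\frac{a_j-b_j}2,\qquad r_j=c_j-m_j-\beta h_{j+1},
\tag{5.1}
$$

with $h_{s+1}=0$. Note that $m_j\perp h_j$ and $\|m_j\|^2+\|h_j\|^2=1$. The *planar chain* with angles $\theta_1,\dots,\theta_s$ has orthogonal hubs and

$$
m_j=\cos\theta_j\,c_j,\qquad h_j=\sin\theta_j\,c_{j-1},\qquad r_j=(1-\cos\theta_j-\beta\sin\theta_{j+1})\,c_j,
\tag{5.2}
$$

where $\theta_{s+1}=0$.

**Lemma 5.2.** *Let $p=2^{s+1}$.*

(a) *If $\|r_j\|\le\delta\le1$ for all $j$, then $\|h_j\|\le9\,\delta^{2^j/p}$ and $\|m_j-c_j\|\le37\,\delta^{2^{j+1}/p}$ for all $j$.*

(b) *If $1-\cos\theta_1\le\beta$, there is a planar chain with first angle $\theta_1$, depending continuously on $\theta_1$, such that $r_1=\dots=r_{s-1}=0$ and*
$$\|r_s\|^2\le\beta^4\big((1-\cos\theta_1)/\beta^2\big)^{p/2}.$$

*Proof.* (a) We have $\|m_j-c_j\|\le4\|h_{j+1}\|+\delta$ and $\|h_j\|^2\le2(1-\|m_j\|)\le2\|m_j-c_j\|$. Use downward induction from $h_{s+1}=0$.

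(b) For $j<s$, choose $\theta_{j+1}\in[0,\pi/2]$ with $\beta\sin\theta_{j+1}=1-\cos\theta_j$. The numbers $t_j=(1-\cos\theta_j)/\beta^2$ satisfy $t_{j+1}\le\sin^2\theta_{j+1}/\beta^2=t_j^2$, and $\|r_s\|=\beta^2t_s$. ∎

### 5.3 Sharpness of the upper bound

**Theorem 5.3 (Lower bound).** *For every $n\ge4$ there is a graph on $n$ vertices, with nonnegative integer weights, that has the following property. For all stepsizes with $\tau\sigma\le1$, there is an open set of starting points, with a KKT point in its closure, from which*

$$
\operatorname{dist}(X_k,\mathcal X_\star)=\Theta\big(k^{-1/(p_n-2)}\big).
$$

*For $n\ge6$ the graph is complete with positive weights. The order $p_n$ in Theorem 4.2 cannot be decreased.*

*Proof.* **The instance.** Let $s=\lfloor n/2\rfloor-1$ and $\beta=1$, so that $p=2^{s+1}=p_n$. Label the vertices by the symbols of a chain. If $n$ is odd, label the remaining vertex $c_0'$. Let $w_j\in\mathbb Z^n$ be the coefficient vectors of the expressions $2r_1,\dots,2r_s$ and, for odd $n$, of $c_0'-c_0$.

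Choose an integer combination $w$ of the $w_j$ whose support is the union of their supports, and a diagonal sign matrix $\Sigma$ with $\Sigma w\ge0$. Put

$$
S=\kappa\,ww^{\mathsf T}+\sum_jw_jw_j^{\mathsf T}.
$$

For a large integer $\kappa$, the entries of $\Sigma S\Sigma$ are nonnegative, and they are positive if $n\ge6$. Take the edge weights $4(\Sigma S\Sigma)_{ij}$. Conjugating $C$ and $X$ by $\Sigma$ preserves (1.2), so we may assume that $C-S$ is diagonal.

Let $\chi_0$ and $\chi_1$ be the indicator vectors of the vertices with even and odd subscripts. The matrices

$$
X_\star(t)=\chi_0\chi_0^{\mathsf T}+\chi_1\chi_1^{\mathsf T}+t(\chi_0\chi_1^{\mathsf T}+\chi_1\chi_0^{\mathsf T}),\qquad|t|\le1,
$$

are feasible and orthogonal to $S$. Hence $S_\star=S$, and $g(X)$ is within constant factors of $\sum_jw_j^{\mathsf T}Xw_j$ for $X\succeq0$. By Lemma 5.2(a) with $\delta=0$, these matrices are all the solutions.

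Let $v=e_{a_1}-e_{b_1}$, let $H$ be $v\chi_0^{\mathsf T}+\chi_0v^{\mathsf T}$ normalized in the Frobenius norm, and put $\ell(X)=\langle H,X\rangle$. Then $H$ has zero diagonal and $\ell$ vanishes on $\mathcal X_\star$.

**Approximate solutions.** We need two facts as $\alpha\downarrow0$.

(A) If $X\succeq0$ and $\operatorname{res}(X)=O(\alpha^p)$, then $X=X_\star(t)+\ell(X)H+O(\alpha^2)$, where $t=X_{c_0c_1}$.

Indeed, normalizing the Gram vectors of $X$ moves them by $O(\alpha^{p/2})$ and gives a chain with $r_j=O(\alpha^{p/2})$. By Lemma 5.2(a), all vectors except $a_1,b_1$ are within $O(\alpha^2)$ of the hub of the same parity. The other two are $c_1\pm h_1+O(\alpha^2)$, with $h_1=O(\alpha)$ and $\langle h_1,c_1\rangle=\langle h_1,c_1-m_1\rangle=O(\alpha^3)$. So $X=X_\star(t)+\mu H+O(\alpha^2)$ for some $\mu$, and applying $\ell$ gives $\mu=\ell(X)+O(\alpha^2)$.

(B) There is $\gamma>0$ such that, for $|t|\le1/2$ and all small $\alpha>0$, some $X\in\mathcal E_n$ has $X_{c_0c_1}=t$, $\ell(X)=\alpha$, and $g(X)\le\gamma\alpha^p$.

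Indeed, let $Y$ be the Gram matrix of the planar chain in Lemma 5.2(b), with $c_0'=c_0$ and small $\theta_1>0$. Then $Y_{c_0c_1}=0$, $\ell(Y)=\Theta(\theta_1)$, and $g(Y)=O(\theta_1^p)$. Choose $\theta_1$ with $\ell(Y)=\alpha/(1-|t|)$, and take $X=(1-|t|)Y+|t|X_\star(\operatorname{sign}t)$.

**The iterates.** Let $z_\star=(X_\star(0),y_\star)$, and let $\bar\alpha\le1/2$ be small, with $64\tau\gamma\bar\alpha^{p-2}\le1$. Consider the trapped points $z_0$ with $\|z_0-z_\star\|_P<\bar\alpha$. They form an open set, whose closure contains $z_\star$ by (A) and (B). By (3.2), the iterates from such a point satisfy $\|z_k-z_\star\|_P<\bar\alpha$.

To verify (T), suppose its hypotheses hold. Put $\alpha'=\ell(X_k)\in[\alpha/50,\bar\alpha]$ and $t=(X_k)_{c_0c_1}\in[-1/2,1/2]$. Lemma 3.2 gives $\operatorname{res}(X_k)=O(\alpha'^p)$ and $y_k-y_\star=O(\alpha'^2)$. Take $X$ from (B) for $(t,\alpha')$. Applying (A) to both $X_k$ and $X$ gives

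$$
\|z_k-(X,y_\star)\|_P=O(\alpha'^2),
$$

with a constant independent of $\bar\alpha$. If $\bar\alpha$ is small enough, this is less than $\alpha'/4$, and (T) holds.

Lemma 5.1 and $\operatorname{dist}(X_k,\mathcal X_\star)\ge\ell(X_k)$ give the lower bound. Theorem 4.3 gives the upper bound, and it excludes an error bound of smaller order. ∎

For $n=4$, the graph is a triangle with weights in the ratio $2:2:1$ together with an isolated vertex, and the order is $k^{-1/2}$. Four is the smallest number of vertices that allows sublinear convergence.

## 6 Unweighted graphs and the start at the origin

Theorem 5.3 chooses the weights and the starting point, and its conclusion is asymptotic. We now remove these three features, at the cost of a smaller exponential order and a restriction on the stepsizes.

**Theorem 6.1 (Slow convergence from the origin).** *There is $\eta>0$ such that, for every sufficiently large $n$, there are an integer $p\ge2^{\eta n}$ and a connected unweighted graph on $n$ vertices, of maximum degree at most 13, with the following properties. Problem (1.1) with $C=-L/4$ has a unique solution $X_\star$. If*

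$$
\tau\sigma\le1,\qquad\sigma\ge2^{-n},\qquad\tau/\sigma\le n/2,
\tag{6.1}
$$

*then PDHG started at $(X_0,y_0)=(0,0)$ satisfies*

$$
\|X_k-X_\star\|_{\mathsf F}\ge\frac n{250}\,k^{-1/(p-2)}\qquad\text{for all }k\ge1,
$$

*and $\|X_k-X_\star\|_{\mathsf F}=O(k^{-1/(p-2)})$ as $k\to\infty$.*

Since $\|X_\star\|_{\mathsf F}\le n$, the relative error is at least $1/500$ during the first $2^{p-2}$ iterations.

### 6.1 The graph

Let $s=\lfloor\eta n\rfloor$, $p=2^{s+1}$, and $\beta=4$, where the small absolute constant $\eta$ is fixed below. The variables are the symbols of a chain and one more symbol $f$. The relations are

$$
2c_j-a_j-b_j-4a_{j+1}+4b_{j+1}=0\quad(1\le j\le s),\qquad5f-4c_1+3c_0=0,
\tag{6.2}
$$

where $a_{s+1}$ and $b_{s+1}$ are omitted.

For each variable $x$, create a path whose vertices are labeled $x,-x,x,-x,\dots$. The paths of $a_1$ and $f$, called the *long paths*, have $M$ vertices each. The hub paths have $2s+6$ vertices, and the others have 10. Lengthen one hub path by a vertex if $n$ is odd, and choose $M$ so that there are $n$ vertices in total. For large $n$,

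$$
n-2M\le24s+3\le25\eta n.
$$

For each relation $\sum_x\nu_xx=0$ in (6.2), select $|\nu_x|$ vertices labeled $\operatorname{sign}(\nu_x)x$ for each $x$, and join the selected vertices into a clique. The paths are long enough that no vertex is selected twice. Each clique has at most 12 vertices and contains no path edge. The graph is therefore simple and connected, with maximum degree at most 13.

Let $\mathcal K$ consist of these cliques and the path edges, and put $S=\frac14\sum_{Q\in\mathcal K}\mathbf 1_Q\mathbf 1_Q^{\mathsf T}$. Every edge lies in exactly one member of $\mathcal K$, so $C-S$ is diagonal.

We next define a curve of feasible points. Let $\varphi=\arccos(4/5)$. For $u\in[0,9/5]$, choose $\theta_1\in[0,\pi-\varphi]$ with $\cos(\varphi+\theta_1)=4/5-u$. Take the planar chain of Lemma 5.2(b), put $f=(4c_1-3c_0)/5$, and give every vertex the vector named by its label. Let $X(u)\in\mathcal E_n$ be the Gram matrix. Then $\langle a_1,f\rangle=4/5-u$, and

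$$
u=2\sin(\varphi+\theta_1/2)\sin(\theta_1/2)\ge\tfrac65\sin(\theta_1/2).
$$

Hence $(1-\cos\theta_1)/16\le(0.3u)^2$, and Lemma 5.2(b) gives

$$
\langle S,X(u)\rangle=\|r_s\|^2\le256\,(0.3u)^p.
\tag{6.3}
$$

In particular, $X_\star=X(0)$ is optimal and $S_\star=S$. The entries of $y_\star=\operatorname{diag}(C-S)$ lie in $[-4,0]$, and they lie in $[-1,0]$ outside the at most $12(s+1)$ clique vertices. For small $\eta$ and large $n$, we therefore have

$$
y_\star\le0,\qquad\|y_\star\|^2\le1.01\,n,\qquad2M\ge0.995\,n.
\tag{6.4}
$$

**Lemma 6.2.** *There is a constant $K$, independent of $n$ and $\eta$, with the following property. Let $X\succeq0$, $\operatorname{res}(X)\le\epsilon^2$, and $\delta=26n\epsilon\le1$.*

(a) *Every entry of $X-X_\star$ is at most $K\delta^{2/p}$ in absolute value.*

(b) *There are unit vectors $a_1,f$ such that the principal submatrix of $X$ on the long paths is within $K\delta$, entrywise, of the Gram matrix of the labels.*

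*Proof.* Let $v_i$ be Gram vectors of $X$. Their norms are within $\epsilon$ of 1, and $\|\sum_{i\in Q}v_i\|\le2\epsilon$ for $Q\in\mathcal K$. Give each variable the normalized vector of the first vertex of its path. Then each $v_i$ is within $2n\epsilon$ of the vector named by its label. This proves (b), and it shows that each relation in (6.2) holds with error at most $\delta$.

By Lemma 5.2(a), $a_j$ and $b_j$ are within $46\delta^{2/p}$ of $c_j$. The last relation gives $|\langle c_0,c_1\rangle|\le\delta$ and $\|f-(4c_1-3c_0)/5\|\le\delta$. So each $v_i$ is within $O(\delta^{2/p})$ of the same combination of the hubs as in $X_\star$, which proves (a). ∎

### 6.2 Proof of Theorem 6.1

Lemma 6.2(a) shows that $X_\star$ is unique and that there is an error bound of order $p$. Theorem 4.3 gives the upper bound.

For the lower bound, let $t(X)$ be the average of $\pm X_{ij}$ over $i$ in the path of $a_1$ and $j$ in the path of $f$, where the sign is the product of the signs of the two labels. Define

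$$
\ell(X)=\sqrt2M\big(\tfrac45-t(X)\big),\qquad\bar\alpha=\tfrac95\sqrt2M,\qquad\gamma=256\Big(\frac{0.3}{\sqrt2M}\Big)^p.
$$

The gradient of $\ell$ has zero diagonal and unit norm. Also $\ell(X(u))=\sqrt2Mu$, and $g(X(u))\le\gamma\,\ell(X(u))^p$ by (6.3). Since $\tau^2\le n/2$ by (6.1) and $\gamma\bar\alpha^p=256\cdot0.54^p$, we have $200\tau\gamma\bar\alpha^{p-2}\le1$ for large $n$.

**Property (T).** Suppose its hypotheses hold with $\alpha=\sqrt2Mu$, where $0<u\le9/5$. Put $\epsilon=(0.4u)^{p/2}$. Then

$$
\Delta_k/\tau\le320^2\,(3/4)^p\,\epsilon^2.
$$

Because $p\ge2^{\eta n}$, the factor $(3/4)^p$ absorbs every factor $2^{O(n)}$. So Lemma 3.2 and (6.1) give, for large $n$,

$$
\operatorname{res}(X_k)\le\epsilon^2,\qquad\sqrt{\tau/\sigma}\,\|y_k-y_\star\|\le\epsilon.
$$

With $\delta=26n\epsilon$, we have $\delta^{2/p}\le u$ and $\delta=o(u)$ as $n\to\infty$, uniformly in $u$.

Take $a_1,f$ from Lemma 6.2(b), and put $u'=4/5-\langle a_1,f\rangle\le9/5$. Then $\ell(X_k)=\sqrt2M(u'+o(u))$, so $\ell(X_k)\ge\alpha/50$ gives $u'\ge u/100$.

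We compare $X_k$ with $X(u')$. On the principal submatrix of the long paths, their entries differ by $o(u')$. There are at most $50\eta n^2$ other entries. On these, Lemma 6.2(a), applied to both matrices, bounds the difference by $K(u+u')\le101Ku'$. By (3.1),

$$
\|z_k-(X(u'),y_\star)\|_P\le\big(101K\sqrt{50\eta}+o(1)\big)\,nu'.
$$

Fix $\eta$ so small that the right side is less than $\sqrt2Mu'/4$ for large $n$. Then $z_k$ is trapped, and (T) holds.

**The initial phase.** Let $\zeta=(X(9/5),y_\star)$, at which $\ell$ equals $\bar\alpha$. By (6.1) and (6.4), $\bar\alpha^2\ge1.6\,n^2$ and

$$
\|z_0-\zeta\|_P^2\le n^2+\tfrac\tau\sigma\|y_\star\|^2\le1.505\,n^2\le0.95\,\bar\alpha^2.
$$

Put $N=\lfloor\bar\alpha^{2-p}/(200\tau\gamma)\rfloor\ge1$. Summing (3.2) gives

$$
\|z_k-\zeta\|_P^2+\sum_{i=1}^k\Delta_i\le0.96\,\bar\alpha^2\qquad(k\le N).
$$

Hence $\ell(X_k)\ge\bar\alpha/50$ for $k\le N$, and some $k_0\in[1,N]$ has $\Delta_{k_0}\le\bar\alpha^2/N\le400\tau\gamma\bar\alpha^p$. By (T), $z_{k_0}$ is trapped at a level $\alpha_0\ge\frac45\cdot\frac{\bar\alpha}{50}$. Lemma 5.1 covers $k\ge k_0$. Since $\ell(X_\star)=0$, we obtain for all $k\ge1$

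$$
\|X_k-X_\star\|_{\mathsf F}\ge\ell(X_k)\ge\frac{4\bar\alpha}{1250}\,k^{-1/(p-2)}\ge\frac n{250}\,k^{-1/(p-2)}.\qquad\blacksquare
$$

On these graphs, small residuals give no warning of a large error. With $\tau=\sigma=1$, (3.2) gives $\sum_k\Delta_k\le2n^2$. So $\operatorname{res}(X_k)$ becomes doubly exponentially small while the relative error is still at least $1/500$.

## 7 The asymptotic rate under strict complementarity

Let $\tau\sigma<1$, and suppose the KKT point is unique and strictly complementary. The PDHG map is then differentiable there [23], [14, Section 5.2], with derivative

$$
G_\star(U,v)=\big(Y,\ v+\sigma\operatorname{diag}(U-2Y)\big),\qquad Y=J(U+\tau\operatorname{Diag}v).
\tag{7.1}
$$

In a common eigenbasis of $X_\star$ and $S_\star$, the map $J$ multiplies entries by the following factors:

- $1$ if both indices belong to $\operatorname{Range}(X_\star)$;
- $0$ if both indices belong to $\operatorname{Range}(S_\star)$;
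- $\lambda/(\lambda+\tau\mu)$ if the indices correspond to positive eigenvalues $\lambda$ of $X_\star$ and $\mu$ of $S_\star$.

The rate bound $\rho_\star<1$ of [14, Theorem 5.6] is the spectral radius of $G_\star$. Differentiating the powers of the PDHG map shows that no smaller rate holds uniformly near the solution.

**Theorem 7.1 (A doubly exponentially small spectral gap).** *For every sufficiently large multiple $n$ of 96, there is an unweighted graph on $n$ vertices for which (1.1) has a unique KKT point, this point is strictly complementary and primal–dual nondegenerate, and*

$$
1-\rho_\star\le2^{-2^{n/100}}\qquad\text{for all }\tau,\sigma>0\text{ with }\tau\sigma<1.
$$

### 7.1 A chain constrained at both ends

Let $\beta=1$, $s=2q-1$ with $q$ large, and $\epsilon=2^{-2^{q-1}}$. Extend (5.1) to $j=0$ by setting $m_0=0$, so that $r_0=c_0-h_1$. Let $w_j\in\mathbb Z^{2s+2}$ be the coefficient vector of $2r_j$, and put

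$$
B=\sum_{j=0}^sw_jw_j^{\mathsf T}.
$$

**Lemma 7.2.** *Let $(X,y,S)$ be a KKT point of (1.1) with cost $B$.*

(a) *$X$ is the Gram matrix of a planar chain in which $c_0,c_1,a_1$ are pairwise nonparallel. Moreover, $\dim\operatorname{Null}(S)=2$ and $\|y\|_\infty\le1$.*

(b) *There is a smooth feasible curve $X(t)$, with $X(0)=X$ and $\dot X(0)\ne0$, such that $\langle S,X(t)\rangle\le5\epsilon\|X(t)-X\|_{\mathsf F}^2$ for small $t$.*

*Proof.* (a) Consider the signed permutation that negates $c_0$ and replaces $(a_j,b_j)$ by $(-b_j,-a_j)$ for even $j$ and by $(b_j,a_j)$ for odd $j$. It sends each $r_j$ to $\pm r_j$, so it preserves $B$. Uniqueness of the dual solution gives $y_{a_j}=y_{b_j}=:\lambda_j$. In terms of the Gram vectors of $X$, the rows $a_j$ and $b_j$ of $SX=0$ become

$$
2r_j=-\lambda_jm_j,\qquad2r_{j-1}=-\lambda_jh_j\qquad(1\le j\le s).
\tag{7.2}
$$

We claim that no $r_j$ vanishes. Otherwise, let $[i,l]$ be a maximal interval of indices on which $r_j=0$. Then $h_{l+1}=0$: this is the convention if $l=s$, and otherwise it follows from (7.2) because $r_{l+1}\ne0$ forces $\lambda_{l+1}\ne0$. In the same way, $m_i=0$. But $r_j=0$ and $h_{j+1}=0$ imply $m_j=c_j$, and hence $h_j=0$. Descending from $j=l$ gives $m_i=c_i$, a contradiction.

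By (7.2), all $\lambda_j,m_j,h_j$ with $1\le j\le s$ are nonzero, and $m_j$, $h_{j+1}$, and $c_j=r_j+m_j+h_{j+1}$ are multiples of $r_j$. Since $m_1\perp h_1$, the hubs are orthogonal. So the chain is planar, $a_1$ is parallel to neither hub, and $\operatorname{rank}X=2$.

For $0\le j\le s$, let $U_j$ be the span of $e_{a_j}+e_{b_j}$ and $e_{a_{j+1}}-e_{b_{j+1}}$, omitting undefined vectors. These subspaces span the vectors that vanish at both hubs. They are invariant under $\operatorname{Diag}y$ and mutually orthogonal for the form $S$. Suppose $Su=0$, where $u=\sum_ju_j$ and $u_j\in U_j$. Since $S\succeq0$, each $Su_j$ is zero. The coordinate $c_j$ of this equation gives $w_j^{\mathsf T}u_j=0$. Then $(\operatorname{Diag}y)u_j=0$, so $u_j=0$. A null vector of $S$ is thus determined by its two hub coordinates, and $\dim\operatorname{Null}(S)=2$.

Next, consider the planar chain with angles in $[0,\pi/2]$, $\theta_q=\pi/4$, and $\sin\theta_{j+1}=1-\cos\theta_j$ for $1\le j<s$. It satisfies $\sin\theta_{j+1}\le\sin^2\theta_j$ and $\cos\theta_j\le\cos^2\theta_{j+1}$. Its only nonzero residuals have norms $1-\cos\theta_s\le\sin^2\theta_s\le\epsilon$ and $1-\sin\theta_1\le\cos^2\theta_1\le\epsilon$. The optimal chain therefore satisfies

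$$
\sum_{j=0}^s\|r_j\|^2\le2\epsilon^2.
\tag{7.3}
$$

By (7.2), $|\lambda_j|\le3\epsilon$. The hub rows of $SX=0$ bound the other two entries of $y$ by $4\sum_j\|r_j\|=O(s\epsilon)$. So $\|y\|_\infty\le1$ for large $q$.

(b) Let $\theta$ now be the angles of the optimal chain. Choose a unit vector $\xi\in\mathbb R^s$ that solves the $s-1$ equations $\xi_j\sin\theta_j=\xi_{j+1}\cos\theta_{j+1}$. Let $X(t)$ be the Gram matrix of the planar chain with angles $\theta+t\xi$. At $t=0$, we have $\dot r_1=\dots=\dot r_{s-1}=0$. By (7.3),

$$
\cos^2\theta_1\le2\|r_0\|\le3\epsilon,\qquad\sin^2\theta_s\le2\|r_s\|\le3\epsilon,
$$

so $\|\dot r_0\|^2+\|\dot r_s\|^2\le3\epsilon$. Since $SX=0$,

$$
\lim_{t\to0}\frac{\langle S,X(t)\rangle}{t^2}=4\sum_j\|\dot r_j\|^2-2\sum_j\lambda_j\xi_j^2\le18\epsilon.
$$

The entries in the hub rows and columns give $\|\dot X(0)\|_{\mathsf F}^2\ge4$, which proves (b). ∎

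### 7.2 Proof of Theorem 7.1

**Removing the weights.** The off-diagonal entries of $B$ are $\pm2$ between a hub and a non-hub, $\pm1$ between vertices of consecutive pairs $(a_j,b_j)$, and zero otherwise. Its diagonal entries are $2s+2$ at the hubs and $2$ elsewhere. The inequalities $4xy\le x^2+4y^2$ and $2xy\le x^2+y^2$ give

$$
\sum_iB_{ii}\nu_i^2-\sum_{i\ne j}|B_{ij}|\nu_i\nu_j\ge-10\|\nu\|^2\qquad\text{for all }\nu.
\tag{7.4}
$$

Replace each vertex $i$ by 24 vertices $(i,e,l)$, with $e\in\{\pm1\}$ and $l\in\mathbb Z_{12}$. This gives $n=24(2s+2)=96q$ vertices. Add the following edges:

- for each $i$, all edges between the vertices $(i,1,\cdot)$ and $(i,-1,\cdot)$;
- for $i\ne j$ with $B_{ij}\ne0$, the edges from $(i,e,l)$ to $(j,e\operatorname{sign}B_{ij},l')$, where $l'=l$ if $|B_{ij}|=1$ and $l'=l\pm1$ if $|B_{ij}|=2$.

Let $\widetilde S$ be the adjacency matrix of this graph with the diagonal entry $S_{ii}+12$ added at each $(i,e,l)$. Define $\Xi$ by $(\Xi u)_{(i,e,l)}=eu_i$. Then $\Xi^{\mathsf T}\Xi=24I$ and $\widetilde S\Xi=\Xi S$.

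Let $x\perp\operatorname{Range}(\Xi)$, and let $\nu_i$ be the norm of its $i$th block. The complete bipartite graphs contribute nonnegative terms to $x^{\mathsf T}\widetilde Sx$, and the $(i,j)$ block of $\widetilde S$ has norm $|B_{ij}|$ for $i\ne j$. By (7.4) and $\|y\|_\infty\le1$,

$$
x^{\mathsf T}\widetilde Sx\ge(12-10-1)\|x\|^2=\|x\|^2.
\tag{7.5}
$$

Thus $S_\star=\widetilde S/4$ is positive semidefinite, has nullity 2, and differs from $-L/4$ by a diagonal matrix. Together with the rank-two matrix $X_\star=\Xi X\Xi^{\mathsf T}$, it gives a strictly complementary KKT point. A quadratic form on the plane that vanishes at three pairwise nonparallel vectors is zero. By Lemma 7.2(a), the point is therefore dual nondegenerate, and the primal solution is unique.

**Two slow directions.** Let $\omega$ be the smallest singular value of $I-G_\star$ in the norm $\|\cdot\|_P$.

First, start PDHG at $z_0=(\Xi X(t)\Xi^{\mathsf T},y_\star)$. By Lemma 7.2(b), $g(\Xi X(t)\Xi^{\mathsf T})\le\epsilon\|z_0-z_\star\|_P^2$ for small $t$. Inequality (3.2) with $\zeta=z_0$ gives $\|z_1-z_0\|_P^2\le\tau\epsilon\|z_0-z_\star\|_P^2$. Letting $t\to0$ yields

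$$
\omega\le\sqrt{\tau\epsilon}.
$$

Second, let $v\ne0$ have zero sum on each block of 24 vertices. Then $\Xi^{\mathsf T}(\operatorname{Diag}v)\Xi=0$. So $\operatorname{Diag}v$ maps $\operatorname{Range}(X_\star)$ into $\operatorname{Range}(\Xi)^\perp$, an invariant subspace on which $S_\star\succeq I/4$ by (7.5). Since $\|X_\star\|\le n$, the matrix $Y=J(\tau\operatorname{Diag}v)$ satisfies $\|Y\|_{\mathsf F}\le4n\|v\|$. By (7.1),

$$
\|(I-G_\star)(0,v)\|_P=\|(-Y,2\sigma\operatorname{diag}Y)\|_P=\|Y\|_{\mathsf F},
$$

while $\|(0,v)\|_P\ge\tau\|v\|$. Hence $\omega\le4n/\tau$.

The two bounds give $\omega^3\le4n\epsilon$ for all stepsizes. Firm nonexpansiveness bounds every singular value of $I-G_\star$ by 1, so $|\det(I-G_\star)|\le\omega$. The dimension is at most $n^2$, so some eigenvalue of $G_\star$ is within $\omega^{1/n^2}$ of 1. Since $\epsilon=2^{-2^{n/96-1}}$, for large $n$ we obtain

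$$
1-\rho_\star\le(4n\epsilon)^{1/(3n^2)}\le2^{-2^{n/100}}.\qquad\blacksquare
$$

## 8 Conclusion

For the MaxCut SDP on weighted graphs with $n\ge4$ vertices, the sharp error-bound order is $p_n=2^{\lfloor n/2\rfloor}$, and the worst-case order of PDHG is $k^{-1/(p_n-2)}$. An exponentially small convergence exponent persists for unweighted graphs of bounded degree and the start at the origin, under the stepsize conditions (6.1). Strict complementarity and nondegeneracy restore linear convergence, but on unweighted graphs the rate can be doubly exponentially close to one for all stepsizes with $\tau\sigma<1$.

Two questions remain. The first is the exact worst-case order for unweighted graphs: our results place the corresponding $p$ between $2^{\eta n}$ and $2^{n/2}$. The second is whether the condition $\tau/\sigma\le n/2$ in Theorem 6.1 can be removed. It is what keeps the initial dual error from dominating the first phase of the iteration.

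## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Program.* 77, 1997.

[2] A. Bhardwaj. The complexity of recognizing SDP exactness for the maximum cut problem. arXiv:2609.03508, 2026.

[3] J. M. Borwein, G. Li, and M. K. Tam. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. *SIAM J. Optim.* 27, 2017.

[4] J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83, 1981.

[5] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.

[6] A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal–dual algorithm. *Math. Program.* 159, 2016.

[7] M. K. de Carli Silva and L. Tunçel. Strict complementarity in semidefinite optimization with elliptopes including the MaxCut SDP. *SIAM J. Optim.* 29, 2019.

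[8] L. Ding, H. Lu, and J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.

[9] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1995.

[10] D. Han, D. Sun, and L. Zhang. Linear rate convergence of the alternating direction method of multipliers for convex composite programming. *Math. Oper. Res.* 43, 2018.

[11] B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5, 2012.

[12] O. Hinder. Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. *Oper. Res. Lett.* 57, 2024.

[13] H. Hu. Sharp singularity-degree bounds for equality-generated SDP-RLT relaxations of binary programs. arXiv:2608.29945, 2026.

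[14] X. Jiang. Local linear convergence of the primal–dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035, 2026.

[15] S. Kang, X. Jiang, and H. Yang. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. *Math. Program.*, 2026. arXiv:2503.20142.

[16] S. Kang and H. Yang. Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming. arXiv:2602.20103, 2026.

[17] S. Kang and H. Yang. Afterimage slow regions in first-order methods for linear conic programming. arXiv:2609.09449, 2026.

[18] M. Laurent and S. Poljak. On the facial structure of the set of correlation matrices. *SIAM J. Matrix Anal. Appl.* 17, 1996.

[19] H. Ochiai, Y. Sekiguchi, and H. Waki. Analytic formulas for alternating projection sequences for the positive semidefinite cone and an application to convergence analysis. arXiv:2401.15276, 2024.

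[20] D. O'Connor and L. Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. *Math. Program.* 179, 2020.

[21] G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? *SIAM J. Optim.*, 2024.

[22] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 2000.

[23] D. Sun and J. Sun. Semismooth matrix-valued functions. *Math. Oper. Res.* 27, 2002.

[24] T. Tarnai. Higher-order infinitesimal mechanisms. *Acta Tech. Acad. Sci. Hungar.* 102, 1989.
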